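# Two-Sample Testing via Generative Processes Is Minimax Optimal with Gaussian Noise and at Every Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** English, Fukumizu and Suzuki (2026) compare two samples through the Jensen–Shannon divergence between mirrored marginals of a stochastic interpolant. They prove the minimax separation rate $n^{-2s/(4s+d)}$ for a specially designed noise and Sobolev smoothness $s>3d/4$, and leave the sharp rate for Gaussian noise open. We prove that the same statistic attains the minimax rate for every $s>0$. This holds for Gaussian noise, for a broad class of other standard noises, and for their designed noise. The bound is nonasymptotic and has the optimal dependence on the level. Rank fusion attains the optimal adaptive rate $(\sqrt{\log\log n}/n)^{2s/(4s+d)}$, again for every $s>0$. When $s\ge d/4$, only $n$ integration points are needed, and the Gaussian test is also optimal in total variation with no upper bound on the densities. The proof computes the expected divergence through a Laplace representation and controls its fluctuations by the entropy method.

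**Keywords:** two-sample testing, stochastic interpolants, permutation tests, Jensen–Shannon divergence, minimax separation rates, adaptive testing

## 1 Introduction

When light is too faint to form an image, a physicist can still learn about its source by counting how often two photons arrive together. Two-sample testing has the same feature. Given $n$ observations from each of two densities $\rho_0,\rho_1$ on $\mathbb R^d$, an $s$-smooth difference can be detected at size $n^{-2s/(4s+d)}$, well below the size $n^{-s/(2s+d)}$ at which it can be estimated (Ingster, 1993; Kim et al., 2022; Schrab et al., 2023).

English, Fukumizu and Suzuki (2026), cited below as EFS, approach this problem through generative transport. An interpolant between two equal distributions has the same marginal at times $t$ and $1-t$. They therefore compute the Jensen–Shannon divergence between the two empirical marginals and calibrate it by permutation.

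Their analysis compares this divergence with a quadratic form. That requires the empirical marginals to be bounded below and uniformly close to their means. They obtain the first property by adding a broad plateau to the noise, and the second by assuming $s>3d/4$. For Gaussian noise they prove only the estimation rate $n^{-s/(2s+d)}$, and they state the sharp rate as an open problem.

A quadratic approximation cannot cover all smoothness levels. When $s<d/4$, the optimal bandwidth $h$ satisfies $nh^d\to0$, so most observations have no neighbour within distance $h$. The Gaussian statistic then tends to $\log2$ under both hypotheses, and the evidence lies in rare coincidences.

The central observation of this paper is that no quadratic approximation is needed. The deficit of the divergence from $\log 2$ is a mixture of products of exponentials, whose expectations factorise over the observations. A difference between the populations then appears as the integral of a square, whether the observations are dense or isolated.

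**Contributions:** **(i)** The test attains the minimax rate for every $s>0$, with Gaussian noise, with other regular noises, and with the designed noise (Theorem 4.1). This solves the Gaussian problem of EFS and removes the smoothness restriction from their Theorem 4.7. **(ii)** The guarantee holds at every sample size, with the optimal dependence on the level (Corollary 4.2 and Proposition 4.3). For $s\ge d/4$ it needs $n$ integration points, whereas the budget of EFS has order $n^{8s/(4s+d)}>n^{3/2}$ in their range. **(iii)** For regular noise and $s\ge d/4$, the same rate holds in $L^1$ with neither an upper nor a lower bound on the densities. **(iv)** Rank fusion attains the optimal adaptive rate for every $s>0$ (Theorem 4.9). For $s\le 3d/4$, the best earlier guarantee we know over this class, for any test, has $\log\log n$ in place of $\sqrt{\log\log n}$ (Schrab et al., 2023).

Section 5 compares these results with earlier work and credits the ideas we borrow.

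## 2 Preliminaries

### 2.1 Stochastic Interpolants

Let $x_0\sim\rho_0$, $x_1\sim\rho_1$ and a noise variable $z$ be independent. The interpolant of Albergo et al. (2025) is $x_t=\alpha_tx_0+\beta_tx_1+\gamma_tz$. We use symmetric schedules, for which $\alpha_{1-t}=\beta_t$ and $\gamma_{1-t}=\gamma_t$. As in EFS, a time $t\in(0,1/2)$ is an *$(h,\sigma)$-channel* if
$$
\gamma_t=h\in(0,1],\qquad \alpha_t\ge\tfrac12,\qquad 0<\beta_t\le1-\alpha_t,\qquad h\ge\sigma\beta_t/2 .
$$
The schedule $(1-t,\,t,\,\sigma t(1-t))$ contains such a channel whenever $h<\sigma/4$.

At a channel, we write $\alpha,\beta$ for the coefficients and $W_h$ for the density of $hz$. We put $g^{[c]}(x)=c^{-d}g(x/c)$, use the same notation for dilated measures, and let $B_L$ be the centred ball of radius $L$.

**Definition 2.1 (Admissible noise).** For a continuous probability density $\varphi$, let
$$
\varphi^+(x)=\sup_{|y|\le1}\varphi(x-y),\quad \varphi^-(x)=\inf_{|y|\le1}\varphi(x-y),\quad \varphi^\#(x)=\sup_{0<|y|\le1}\frac{|\varphi(x-y)-\varphi(x)|}{|y|}.
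$$
A noise is *admissible* if it is of one of two kinds.

- *Regular noise:* $W_h=\varphi^{[h]}$, where $\varphi>0$ and both $\sqrt{\varphi^+}$ and $\varphi^\#/\sqrt{\varphi^-}$ are integrable. Here we set $w=0$.
- *Designed noise (EFS):* $W_h=(1-w)\varphi^{[h]}+wK$ with $w\in(0,1)$. Here $\varphi$ and $K$ are $C^1_c$ densities, $\varphi$ is supported in $B_1$, and $K$ equals a constant $c_K>0$ on $B_{2L+1}$.

Gaussian noise is regular, because $\varphi^+,\varphi^\#\le Ce^{2|x|}\varphi$ and $\varphi^-\ge ce^{-|x|}\varphi$. So is every density with $\log\varphi$ Lipschitz and $\sqrt\varphi$ integrable. This includes products of Laplace laws, logistic laws, and Student laws with more than one degree of freedom.

For both kinds of noise, $\Gamma=\sup\varphi$ is finite, since $\varphi^+\ge\varphi(x)$ on the unit ball around $x$. It follows that $\sqrt{\varphi^+}$, $\varphi^+$ and $\varphi^\#$ are all integrable.

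### 2.2 Smoothness Classes and Separation Rates

We observe two independent samples of size $n$ and write $f=\rho_0-\rho_1$ and $\mu=(\rho_0+\rho_1)/2$. The class $\mathcal C_s(L,M,R)$ consists of pairs of densities that are supported in $B_L$, bounded by $M$, and satisfy
$$
\|f\|_{H^s}^2=(2\pi)^{-d}\int(1+|\omega|^2)^s|\widehat f(\omega)|^2\,d\omega\le R^2 .
$$
Taking $M=\infty$ drops the upper bound. The level is $\kappa$, the target type II error is $\delta$, and rates are expressed through
$$
r_s(n,\ell)=\big(\sqrt\ell/n\big)^{2s/(4s+d)}+\sqrt{\ell/n}.
$$

**Notation:** Unless stated otherwise, constants $C,c>0$ depend only on $d,L,M$ and the noise. We write $\chi(y)=\cosh y-1$. This function is even and convex, and $\chi(ry)\le r^2\chi(y)$ for $|r|\le1$.

## 3 Testing via Generative Processes

This section recalls the procedure of EFS.

### 3.1 The Empirical Statistic

Let $\widehat\rho_0,\widehat\rho_1$ be the empirical measures. The mirrored marginals are
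$$
\widehat\rho_t=\widehat\rho_0^{[\alpha]}*\widehat\rho_1^{[\beta]}*W_h,\qquad \widehat\rho_{1-t}=\widehat\rho_0^{[\beta]}*\widehat\rho_1^{[\alpha]}*W_h .
$$
The statistic is their Jensen–Shannon divergence,
$$
T=\frac12\int\Phi(\widehat\rho_t,\widehat\rho_{1-t}),\qquad \Phi(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.
$$

### 3.2 Calibration by Permutation

Row $0$ is the observed labelling, and rows $1,\dots,B$ are independent uniform balanced relabellings. Let $T^b$ be the statistic computed on row $b$. The test rejects when
$$
\widehat p=(B+1)^{-1}\#\{0\le b\le B:T^b\ge T^0\}\le\kappa .
$$
Suppose $\kappa(B+1)\ge1$. Nonrejection requires $T^b\ge T^0$ for at least $\lfloor\kappa(B+1)\rfloor\ge\kappa(B+1)/2$ permuted rows. Markov's inequality therefore gives
$$
\mathbb P(\widehat p>\kappa)\le(2/\kappa)\,\mathbb P(T^1\ge T^0).\tag{1}
$$

### 3.3 Fusing Channels by Permutation Ranks

Take $C_n$ channels that share the relabellings, and fix $\tau>0$. Let $r_{bc}$ be the fraction of rows whose statistic in channel $c$ is at least that of row $b$. The fused p-value $\widehat p_{\rm fuse}$ is the permutation p-value of the scores $\sum_cr_{bc}^{-\tau}$.

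We use two results of EFS. By their Theorem 3.11, the single-channel and fused tests have level $\kappa$ at every sample size, with exact or Monte Carlo integration. By their Lemma 4.21, $\widehat p_{\rm fuse}\le\kappa$ whenever the p-value of some channel is at most
$$
\kappa_B=\max\Big\{\Big(\frac{\kappa}{C_n\mathcal A}\Big)^{1/\tau},\ \kappa C_n^{-1-1/\tau}\Big\},\qquad \mathcal A=(B+1)^{\tau-1}\sum_{j=1}^{B+1}j^{-\tau}\ge1.\tag{2}
$$

### 3.4 Computation

Let $\widehat\mu$ be the pooled empirical measure. The Monte Carlo version draws $J$ points from $\bar q=\widehat\mu^{[\alpha]}*\widehat\mu^{[\beta]}*W_h$, shares them across rows, and averages $\Phi(\widehat\rho_t,\widehat\rho_{1-t})/(2\bar q)$ over them. Every labelling satisfies $\bar q\ge(\widehat\rho_t+\widehat\rho_{1-t})/4$. Hence the summands lie in $[0,2\log2]$, and their conditional mean is $T$.

We call the integration *adequate* if it is exact or if $J\ge\max\{n,h^{-d}\}$.

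## 4 Power Guarantees

### 4.1 Notation and Elementary Facts

The standard bounds
$$
\frac{(a-b)^2}{2(a+b)}\le\Phi(a,b)\le2(\sqrt a-\sqrt b)^2\tag{3}
$$
hold, and $\sqrt\Phi$ is a metric on $[0,\infty)$ (Endres and Schindelin, 2003). The *overlap* is
$$
\Psi(a,b)=(a+b)\log2-\Phi(a,b)=\int_0^\infty(1-e^{-\lambda a})(1-e^{-\lambda b})\,\frac{d\lambda}{\lambda^2}.\tag{4}
$$
The second equality holds because both sides vanish on the axes and have mixed derivative $1/(a+b)$. We have $\partial_1\Phi=\log\frac{2a}{a+b}$ and $\partial_1\Psi=\log(1+b/a)$.

For nonnegative functions, put $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$. Its integrand is subadditive in the pair $(a,b)$. If a random function $a\ge0$ satisfies $\operatorname{Var}a(x)\le E(x)\,\mathbb Ea(x)$ for all $x$, then
$$
\mathbb EH^2(a,\mathbb Ea)\le\int\frac{\operatorname{Var}a}{\mathbb Ea}\le\int E.\tag{5}
$$

Finally, set
$$
\nu=nh^d,\qquad N=n\min\{1,\nu\},\qquad v=\min\{h^{-d},n\nu\},\qquad \epsilon=2L/\sigma .
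$$
We always take $\sigma\ge2L$, so that $\beta L/h\le\epsilon\le1$. A channel is *dense* if $\nu\ge1$, in which case $v=h^{-d}$. Otherwise it is *sparse*, and $v=N=n\nu$. In both cases $\sqrt v/N=1/(nh^{d/2})$.

### 4.2 Minimax Optimality at Every Smoothness

**Theorem 4.1 (Power of one channel).** Fix an admissible noise. There is a constant $\sigma_0$, and for each $s>0$ a constant $A_s$, with the following property. Let $n\ge1$ and $\kappa,\delta\in(0,1)$, assume $\kappa(B+1)\ge1$, and put $\ell=\log(24/(\kappa\delta))$. Run the test at an $(h,\sigma)$-channel with $\sigma\ge\sigma_0$ and adequate integration. Then $\mathbb P(\widehat p>\kappa)\le\delta$ whenever
$$
\|f\|_p\ge A_s\bigg\{Rh^s+\Big(\frac{\sqrt\ell}{nh^{d/2}}\Big)^{1/2}+\sqrt{\frac\ell n}\bigg\},\tag{6}
$$
in either of the following settings.

1. $p=2$ and $(\rho_0,\rho_1)\in\mathcal C_s(L,M,R)$ with $M<\infty$.
2. $p=1$, the noise is regular, the channel is dense, and $(\rho_0,\rho_1)\in\mathcal C_s(L,\infty,R)$. No density bound enters the constants in this setting.

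Balancing the first two terms of (6) gives the rate.

**Corollary 4.2 (Minimax rate).** Suppose $\ell\le n$, and take $h=(\sqrt\ell/n)^{2/(4s+d)}$. For every $s>0$, the type II error is at most $\delta$ on all pairs in $\mathcal C_s(L,M,R)$ with $\|f\|_2\ge A_s(1+R)\,r_s(n,\ell)$. If $s\ge d/4$, the channel is dense and $J=n$ is adequate. For regular noise, the conclusion then also holds in $L^1$ over $\mathcal C_s(L,\infty,R)$.

**Proof idea:** On the scale of $2nT$, a permuted row fluctuates by about $\sqrt{v\ell}+\ell$ around a deterministic baseline. We prove this by bounding the effect of deleting one observation. Formula (4) shows that the mean of the observed row exceeds the same baseline by a multiple of $N\|f\|_p^2$. The baseline can be much larger than this gap, but it cancels and never has to be evaluated.

The next result shows that Corollary 4.2 is optimal uniformly over $\kappa\le\min\{\delta,1/16\}$ with $\delta<1/2$, and that adaptation has a price. It is the classical argument of Ingster (1993, 2000), written out for the present class.

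**Proposition 4.3 (Lower bounds).** Assume $M|B_L|>1$ and fix $0<s_1<s_2$. There is $c>0$, depending also on $s_1,s_2,R$, such that the following hold.

1. Let $s\in[s_1,s_2]$ and $e^{-n}\le\kappa\le1/16$. Every level-$\kappa$ test has power at most $1/2$ against some pair in $\mathcal C_s(L,M,R)$ with $\|f\|_1\ge c\,r_s(n,\log(1/\kappa))$.
2. Every level-$\kappa$ test has power at most $\kappa+o(1)$, for some $s\in[s_1,s_2]$, against some pair in $\mathcal C_s(L,M,R)$ with $\|f\|_1\ge c(\sqrt{\log\log n}/n)^{2s/(4s+d)}$.

Both statements also hold in $L^2$, since $\|f\|_1\le|B_L|^{1/2}\|f\|_2$.

*Proof.* Take a compactly supported orthonormal wavelet with an integer number of continuous derivatives exceeding $s_2$ (Daubechies, 1988). At each level $j\ge j_0$, choose $m_j\asymp2^{jd}$ translates $\psi_{jl}$ with disjoint supports in $B_L$. For signs $\theta_l$, put
$$
f_{j,\theta}=\varrho_jm_j^{-1/2}\sum_l\theta_l\psi_{jl}.
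$$
This function has integral zero, and its $L^1$, $L^2$ and $L^\infty$ norms have order $\varrho_j$. Interpolation between integer orders gives $\|f_{j,\theta}\|_{H^s}\le C\varrho_j2^{js}$. Let $\rho_1$ be uniform on $B_L$ and let $\rho_0=\rho_1+f_{j,\theta}$. The pair belongs to $\mathcal C_s(L,M,R)$ if $\varrho_j\le c2^{-js}$.

Let $\mathcal L_j$ be the likelihood ratio against the uniform null, averaged over the signs. Two individual likelihood ratios have inner product $(1+|B_L|\langle f_{j,\theta},f_{j',\theta'}\rangle)^n$ under the null. Hence $\mathbb E_0\mathcal L_j\mathcal L_{j'}=1$ for $j\ne j'$, and
$$
\mathbb E_0\mathcal L_j^2\le\cosh\big(n|B_L|\varrho_j^2/m_j\big)^{m_j}\le\exp\big(C\min\{n^2\varrho_j^42^{-jd},\,n\varrho_j^2\}\big).
$$

For part 1, put $\ell=\log(1/\kappa)$. Choose either $2^{-j}\asymp(\sqrt\ell/n)^{2/(4s+d)}$ and $\varrho_j=c2^{-js}$, or $j=j_0$ and $\varrho_j=c\sqrt{\ell/n}$. In both cases $\mathbb E_0\mathcal L_j^2\le e^{\ell/2}$. By Cauchy–Schwarz, the average power is at most $(\kappa e^{\ell/2})^{1/2}=\kappa^{1/4}\le1/2$.

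For part 2, put $\ell=\log\log n$. At least $c\log n$ levels satisfy $2^{-j}=(\sqrt\ell/n)^{2/(4s(j)+d)}$ for some $s(j)\in[s_1,s_2]$. With $\varrho_j=c2^{-js(j)}$, each has $\mathbb E_0\mathcal L_j^2\le\sqrt{\log n}$. The average of these $\mathcal L_j$ has null variance $O((\log n)^{-1/2})$. The corresponding mixture is therefore at total variation distance $o(1)$ from the null. ∎

### 4.3 Fluctuation Tools

#### 4.3.1 A Single Row

Condition on which sample indices a row assigns to each group. The two groups $Y_1,\dots,Y_n$ and $Y_1',\dots,Y_n'$ then consist of independent observations. Define $\zeta$ so that $n(1+\zeta)/2$ members of the first group come from $\rho_0$, and write $\mathbb E_\zeta$ for the conditional expectation.

The observed row has $\zeta=1$. For a permuted row, Hoeffding's (1963) inequality for sampling without replacement gives
$$
\mathbb P(n\zeta^2>2\ell)\le2e^{-\ell}.\tag{7}
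$$

We measure space in units of $h$. Put $u_i=\alpha Y_i/h$ and $u_j'=\alpha Y_j'/h$. When $M<\infty$, their densities are at most $2^dMh^d$. Define
$$
a(x)=\frac1n\sum_{i,j}\varphi\Big(x-u_i-\frac{\beta Y_j'}h\Big),\qquad b(x)=\frac1n\sum_{i,j}\varphi\Big(x-u_j'-\frac{\beta Y_i}h\Big).
$$
Both functions have mass $n$. Let the *floor* be $\xi=0$ for regular noise and $\xi=wc_K\nu/(1-w)$ for designed noise. Set
$$
Z=\int\Phi(\xi+a,\xi+b)=2n\log2-\int\{\Psi(\xi+a,\xi+b)-\Psi(\xi,\xi)\}.\tag{8}
$$

Put $X=2nT/(1-w)$. For regular noise, $X=Z$. For designed noise, the broad part of each marginal equals $wc_K$ on $B_{L+1}$, and the narrow part vanishes outside this ball. By homogeneity of $\Phi$,
$$
Z\le X\le Z+CZ_K,\tag{9}
$$
where $Z_K$ is (8) with $\xi=0$ and with $K^{[1/h]}$ in place of $\varphi$.

Finally, let $E(x)=\sup_{|y|\le L/h}\varphi(x-y)$ and $V=\int E$. Covering $B_{L/h}$ by unit balls gives $V\le Ch^{-d}$. For the kernel $K^{[1/h]}$, the corresponding integral is at most $C$.

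#### 4.3.2 A Majorant for the Overlap

Put $a^+=\sum_i\varphi^+(\cdot-u_i)$ and $b^+=\sum_j\varphi^+(\cdot-u_j')$, so that $a\le a^+$ and $b\le b^+$. Define
$$
U=\int\big\{\sqrt{a^+b^+}+\min(a^+,\xi)+\min(b^+,\xi)\big\}.
$$

**Lemma 4.4.** If $M<\infty$, then $\log\mathbb E_\zeta e^{cU}\le Cn\nu$. In particular, $\mathbb E_\zeta U\le Cn\nu$.

*Proof.* The last two terms vanish for regular noise. For designed noise, $\varphi^+$ is supported in $B_2$, so they integrate to at most $2n|B_2|\xi\le Cn\nu$.

Let $\psi=\sqrt{\varphi^+/\Gamma}\le1$, $\Sigma=\sum_i\psi(\cdot-u_i)$ and $\Sigma'=\sum_j\psi(\cdot-u'_j)$. Then $a^+\le\Gamma\Sigma\min(\Sigma,1)$, and similarly for $b^+$. Therefore
$$
2\sqrt{a^+b^+}\le\Gamma\{\Sigma\min(\Sigma',1)+\Sigma'\min(\Sigma,1)\}.
$$
Given the second group, $\int\Sigma\min(\Sigma',1)$ is a sum of $n$ independent variables in $[0,\|\psi\|_1]$. Each has mean at most $Ch^d\int\Sigma'\le C\nu$. Since $e^y\le1+2y$ on $[0,1]$, a small multiple of this sum has log-moment generating function at most $Cn\nu$. The other term is symmetric, and Cauchy–Schwarz combines the two. ∎

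#### 4.3.3 Concentration of the Actual Divergence

**Lemma 4.5.** Let $\ell\ge1$. Conditionally on the assignment, the following hold.

1. $\mathbb E_\zeta Z\le C(V+n\zeta^2)$.
2. With probability at least $1-2e^{-\ell}$, $\;|Z-\mathbb E_\zeta Z|\le C\{\sqrt{(\mathbb E_\zeta Z+V)\ell}+\ell\}$.
3. If $M<\infty$, then with probability at least $1-2e^{-\ell}$, $\;|Z-\mathbb E_\zeta Z|\le C\{\sqrt{n\nu\ell}+\ell\}$.

Parts 1 and 2 have universal constants and apply to $Z_K$ as well.

*Proof.* *Step 1: the first moment.* This step follows EFS. Each index pair shares an index with $2n-1$ pairs, and each translate of $\varphi$ in $a$ or $b$ is at most $E$. Hence $\operatorname{Var}a\le2E\,\mathbb E_\zeta a$, and likewise for $b$.

Let $\mu_\pm=\mu\pm\zeta f/2$. The densities $\mathbb E_\zeta a/n$ and $\mathbb E_\zeta b/n$ are the images of $\mu_+\otimes\mu_-$ and $\mu_-\otimes\mu_+$ under one Markov kernel. Thus
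$$
H^2(\mathbb E_\zeta a,\mathbb E_\zeta b)\le2nH^2(\mu_+,\mu_-)\le4n\zeta^2 .
$$
By (3), $Z\le2H^2(a,b)$. Part 1 now follows from (5) and the triangle inequality.

*Step 2: deleting one observation.* Fix one of the groups. Let $a_i$ and $b_i$ be the parts of $a$ and $b$ that involve its $i$th member. They are probability densities bounded by $E$, with $\sum_ia_i=a$ and $\sum_ib_i=b$. Write $\bar a=\xi+a$ and $\bar b=\xi+b$. For $\Pi\in\{\Phi,\Psi\}$, put
$$
D_i^\Pi=\int\{\Pi(\bar a,\bar b)-\Pi(\bar a-a_i,\bar b-b_i)\}=\int\!\!\int_0^1(a_i\partial_1\Pi+b_i\partial_2\Pi)\,dr\,dx .
$$
The derivatives are evaluated at $(\bar a-ra_i,\bar b-rb_i)$, and terms with zero weight are omitted. Jensen's inequality gives
$$
\chi(D_i^\Pi/12)\le\frac12\int\!\!\int_0^1\{a_i\chi(\partial_1\Pi/6)+b_i\chi(\partial_2\Pi/6)\}\,dr\,dx.\tag{10}
$$

For $\Pi=\Phi$, let $y=2\bar a/(\bar a+\bar b)$. Then
$$
\partial_1\Phi=\log y+\log\Big(1-r\frac{a_i}{\bar a}\Big)-\log\Big(1-r\frac{a_i+b_i}{\bar a+\bar b}\Big).
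$$
By (3), the first term satisfies
$$
\bar a\,\chi(\tfrac12\log y)=\frac{\bar a+\bar b}4\sqrt y(\sqrt y-1)^2\le\frac{(\bar a-\bar b)^2}{16(\bar a+\bar b)}\le\frac{\Phi(\bar a,\bar b)}8 .
$$
For $q\in[0,1]$ we have $|\log(1-rq)|\le q|\log(1-r)|$, and so
$$
\int_0^1\chi(\tfrac12\log(1-rq))\,dr\le q\int_0^1\chi(\tfrac12\log(1-r))\,dr=\frac q3 .
$$
Moreover, $\sum_ia_i^2/\bar a\le E$ and $\sum_ia_i(a_i+b_i)/(\bar a+\bar b)\le2E$. Convexity of $\chi$ across the three terms now yields
$$
\sum_ia_i\int_0^1\chi(\partial_1\Phi/6)\,dr\le\tfrac13\{\Phi(\bar a,\bar b)/8+E\}.
$$

For $\Pi=\Psi$, we use
$$
0\le\partial_1\Psi\le\log\Big(1+\frac b{(1-r)a}\Big)+\frac\xi{\xi+(1-r)a}.
$$
For $y,y'\ge0$, we have $\chi((y+y')/6)\le\chi(y/2)+\chi(y'/2)$ and $\chi(\frac12\log(1+y))\le\sqrt y/2$. Also, $\chi(y/2)\le y^2$ for $y\le1$. Integrating in $r$ gives
$$
\sum_ia_i\int_0^1\chi(\partial_1\Psi/6)\,dr\le a\Big(\sqrt{\frac ba}+\frac\xi{\xi+a}\Big)\le\sqrt{ab}+\min(a,\xi).
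$$

The terms with $\partial_2$ are symmetric. Summing (10) over all $2n$ observations, we obtain
$$
\sum\chi(D_i^\Phi/12)\le Z+V,\qquad \sum\chi(D_i^\Psi/12)\le2U.\tag{11}
$$

*Step 3: the entropy method.* We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). It states that if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th variable, then for every real $\theta$,
$$
\operatorname{Ent}(e^{\theta Z})\le\sum_i\mathbb E\big[e^{\theta Z}\{e^{-\theta(Z-Z_i)}-1+\theta(Z-Z_i)\}\big].
$$
By (8), we may take either $Z-Z_i=D_i^\Phi$ or $Z-Z_i=-D_i^\Psi$. Since $e^y-1-y\le2\chi(y)$, (11) gives, for $|\theta|\le1/12$,
$$
\operatorname{Ent}(e^{\theta Z})\le288\,\theta^2\min\big\{\mathbb E[(Z+V)e^{\theta Z}],\ \mathbb E[2Ue^{\theta Z}]\big\}.
$$

Let $G(\theta)=\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\ge0$. The first bound reads $(G/\theta)'\le288(G'+\mathbb EZ+V)$. Integrating between $0$ and $\theta$ gives $G/|\theta|\le288\{G+(\mathbb EZ+V)|\theta|\}$. Hence $G\le576(\mathbb EZ+V)\theta^2$ for $|\theta|\le1/576$, and Chernoff's bound proves part 2.

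For part 3, the variational formula for entropy gives
$$
\mathbb E[cUe^{\theta Z}]\le\operatorname{Ent}(e^{\theta Z})+\mathbb Ee^{\theta Z}\log\mathbb Ee^{cU}.
$$
Insert this into the second bound and absorb the entropy term, which is possible when $|\theta|$ is below a constant. Lemma 4.4 then gives $(G/\theta)'\le Cn\nu$. Thus $G\le Cn\nu\theta^2$, and Chernoff's bound applies again. ∎

#### 4.3.4 Freezing the Kernels

We can write $a=\sum_i\widehat k(\cdot-u_i)$ with the random kernel $\widehat k=n^{-1}\sum_j\varphi(\cdot-\beta Y_j'/h)$. Its mean is $k-\zeta\eta$, where
$$
k=\mu^{[\beta/h]}*\varphi,\qquad \eta=\tfrac12f^{[\beta/h]}*\varphi .
$$
The corresponding kernel of $b$ has mean $k+\zeta\eta$. For $|y|\le1$, the function $k+y\eta$ is a probability density lying between $\varphi^-$ and $\varphi^+$. Since $|f|\le2\mu$ and $\int f=0$,
$$
|\eta|\le k,\qquad |\eta|\le\epsilon\|f\|_1\varphi^\#.\tag{12}
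$$
Let $Z^{(y)}$ be (8) with the kernel of $a$ replaced by $k-y\eta$ and the kernel of $b$ replaced by $k+y\eta$.

**Lemma 4.6.** Let $y\in\{0,\zeta\}$ and $D=1+n(\zeta-y)^2$. Then
$$
\Big|\sqrt{\mathbb E_\zeta Z}-\sqrt{\mathbb E_\zeta Z^{(y)}}\Big|\le C\sqrt D,\qquad \big|\mathbb E_\zeta Z-\mathbb E_\zeta Z^{(y)}\big|\le C\sqrt{n\nu D}.
$$
Only the second bound uses $M<\infty$.

*Proof.* By (5), $\mathbb E_\zeta H^2(\widehat k,k-\zeta\eta)\le n^{-1}\int\varphi^+$. Also $H^2(k-\zeta\eta,k)\le\zeta^2\int\eta^2/k\le\zeta^2$. Let $\tilde a,\tilde b$ be the frozen functions. Subadditivity gives
$$
\mathbb E_\zeta\{H^2(a,\tilde a)+H^2(b,\tilde b)\}\le CD .
$$
The first bound follows from the triangle inequality for $\sqrt\Phi$, from (3), and from Minkowski's inequality.

For the second, use $\log(1+x)\le4x^{1/4}$. Whenever $0<r\le\sqrt{a^+}$ and $b\le b^+$,
$$
0\le\partial_r\Psi(\xi+r^2,\xi+b)\le2r\log\Big(1+\frac b{r^2}\Big)+\frac{2r\xi}{\xi+r^2}\le8(a^+b^+)^{1/4}+2\sqrt{\min(a^+,\xi)} .
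$$
Change the two arguments one at a time and apply Cauchy–Schwarz in $x$. This gives
$$
|Z-Z^{(y)}|\le C\sqrt U\,\{H(a,\tilde a)+H(b,\tilde b)\}.
$$
Take expectations and apply Cauchy–Schwarz and Lemma 4.4. ∎

### 4.4 What the Empirical Marginals Retain

In this subsection, $\iint$ denotes integration against $dx\,\lambda^{-2}d\lambda$ over $\mathbb R^d\times(0,\infty)$. Define
$$
I=n\mu^{[\alpha/h]},\quad F=nf^{[\alpha/h]},\quad g_y=1-e^{-\lambda(k+y\eta)},\quad \vartheta=e^{-\lambda\xi},\quad \Upsilon(r)=(1-\vartheta e^{-r})^2 .
$$
Then $|F|\le2I$, and $I\le C\nu$ when $M<\infty$. We abbreviate $g_\pm=g_{\pm1}$.

**Lemma 4.7 (Mean formula).** Let $P_1=(I+\zeta F/2)*g_{-y}$ and $P_2=(I-\zeta F/2)*g_y$. Up to an error of at most $8\log2$, the mean $\mathbb E_\zeta Z^{(y)}$ equals
$$
2n\log2-\iint\Big\{\Upsilon\Big(\frac{P_1+P_2}2\Big)-\Upsilon(0)\Big\}+\iint\vartheta\big(e^{-P_1/2}-e^{-P_2/2}\big)^2.\tag{13}
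$$

*Proof.* The frozen functions $\tilde a$ and $\tilde b$ are independent. By (4) and (8),
$$
\mathbb E_\zeta Z^{(y)}=2n\log2-\iint\big\{(1-\vartheta\,\mathbb E_\zeta e^{-\lambda\tilde a})(1-\vartheta\,\mathbb E_\zeta e^{-\lambda\tilde b})-\Upsilon(0)\big\}.
$$
Each Laplace transform is a product of at most two factors $(1-q)^j$. Here $j\ge1$ counts the members of the group that come from one population, and $q(x,\lambda)=\mathbb Eg_{\mp y}(x-u)$ for one such member $u$.

The inequalities $(1-q)e^q\ge1-q^2$ and $r^2e^{-r}\le(1-e^{-r})^2$ give
$$
0\le e^{-jq}-(1-q)^j\le jq^2e^{-jq}\le j^{-1}(1-e^{-jq})^2 .
$$
Furthermore, for any law of $u$,
$$
\iint(1-e^{-jq})^2\le\iint\{1-(1-q)^j\}^2\le2j\log2.\tag{14}
$$
Indeed, by (4) the middle expression is the expected overlap of two independent functions of mass $j$.

Replacing one factor $(1-q)^j$ by $e^{-jq}$ therefore costs at most $2\log2$. After at most four replacements, the transforms become $e^{-P_1}$ and $e^{-P_2}$. It remains to use the identity
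$$
(1-\vartheta e^{-P_1})(1-\vartheta e^{-P_2})=\Upsilon\Big(\frac{P_1+P_2}2\Big)-\vartheta\big(e^{-P_1/2}-e^{-P_2/2}\big)^2 .
$$
The last term is integrable by (14), so the integral splits. ∎

**Proposition 4.8 (Gap between the means).** Work in either setting of Theorem 4.1, and put $S=N\|f\|_p^2$. Suppose that $\sigma\ge\sigma_0$ and $\|f\|_p\ge A_sRh^s$, with $\sigma_0$ and $A_s$ sufficiently large. Then there is $m\in[0,Ch^{-d}]$ such that
$$
\mathbb E_\zeta Z^{(0)}\le m+C(1+n\zeta^2)\ \text{ for every }\zeta,\qquad \mathbb E_1Z^{(1)}\ge m+cS-C .
$$

*Proof.* *Step 1: the baseline.* Let $P=I*g_0$, and let $m_0$ be the value of (13) at $P_1=P_2=P$. When $y=0$, we have $P_{1,2}=P\pm\zeta(F*g_0)/2$ and $|F*g_0|\le2P$. The first integral in (13) then does not depend on $\zeta$. By (14), the second is at most
$$
\iint2e^{-P}\chi(\zeta P)\le\zeta^2\iint(1-e^{-P})^2\le2n\zeta^2\log2 .
$$
Thus $|\mathbb E_\zeta Z^{(0)}-m_0|\le C(1+n\zeta^2)$.

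Take $m=\mathbb E_{\zeta_0}Z^{(0)}$, where $\zeta_0=0$ for even $n$ and $\zeta_0=1/n$ for odd $n$. Then $|m-m_0|\le C$, and Lemmas 4.5 and 4.6 give $0\le m\le Ch^{-d}$. This proves the first claim.

From now on, take $\zeta=y=1$ and put $\bar P=(P_1+P_2)/2$. Lemma 4.7 gives $\mathbb E_1Z^{(1)}\ge m+\mathrm{Gain}-\mathrm{Loss}-C$, where
$$
\mathrm{Gain}=\iint\vartheta(e^{-P_1/2}-e^{-P_2/2})^2,\qquad \mathrm{Loss}=\iint\{\Upsilon(\bar P)-\Upsilon(P)\}.
$$

*Step 2: smoothing preserves the difference.* Let $\varsigma$ be a Schwartz function whose Fourier transform takes values in $[0,1]$ and equals one on $B_1$. For a constant $C_1$, put $\varsigma_h=\varsigma^{[C_1h]}$. Plancherel's identity gives $\|f-f*\varsigma_h\|_2\le R(C_1h)^s$.

The density $k_h=k^{[h/\alpha]}$ is the law of a vector of norm at most $2h(|z|+1)$, where $z\sim\varphi$. By dominated convergence, we can fix $C_1$ so that
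$$
\|k_h*\varsigma_h-\varsigma_h\|_1\le\mathbb E\min\{2\|\varsigma\|_1,\ 2(|z|+1)\|\nabla\varsigma\|_1/C_1\}\le\tfrac14 .
$$
Split $f$ into $f*\varsigma_h$ and the remainder. Young's and Hölder's inequalities give, for $A_s$ large,
$$
\|k_h*f-f\|_{L^p(B_L)}\le\tfrac14\|f\|_p+2|B_L|^{1/p-1/2}R(C_1h)^s\le\tfrac12\|f\|_p .
$$
After rescaling, this implies $\|k*F\|_{L^p(\Omega)}\ge\frac12\|F\|_p$ on $\Omega=B_{\alpha L/h}$.

*Step 3: the gain.* Let $Q=I*k$ and $\lambda_*(x)=1/(2\Gamma+2\xi+4Q(x))$. For $\lambda\le\lambda_*(x)$, we have
$$
\vartheta\ge\tfrac12,\qquad P_1(x),P_2(x)\le4\lambda Q(x)\le1,\qquad |g_0-\lambda k|\le\lambda k/4,\qquad |g_\pm-g_0|\le\lambda|\eta| .
$$
Consequently $|P_1-P_2|\ge\lambda\Delta$ at $x$, where
$$
\Delta=\big(|k*F|-\tfrac14k*|F|-2|\eta|*I\big)_+ .
$$
The map $r\mapsto e^{-r/2}$ has slope at least $1/4$ in absolute value on $[0,1]$. Therefore
$$
\mathrm{Gain}\ge\frac1{32}\int_\Omega\lambda_*\Delta^2 .
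$$

By (12), $\||\eta|*I\|_p\le C\epsilon\|f\|_1\|I\|_p\le C\epsilon\|F\|_p$. The last step uses $\|I\|_p/\|F\|_p=\|\mu\|_p/\|f\|_p$, together with $\|\mu\|_1=1$, $\|\mu\|_2\le\sqrt M$ and $\|f\|_1\le C\|f\|_p$. For small $\epsilon$, Step 2 now gives $\|\Delta\|_{L^p(\Omega)}\ge\|F\|_p/8$.

If $p=2$, then $\lambda_*\ge c/(1+\nu)$ and $\|F\|_2^2\ge n\nu\|f\|_2^2$. If $p=1$, Cauchy–Schwarz gives
$$
\int_\Omega\lambda_*\Delta^2\ge\frac{\|\Delta\|_{L^1(\Omega)}^2}{\int_\Omega1/\lambda_*}\ge\frac{c\,n^2\|f\|_1^2}{h^{-d}+n}.
$$
In both cases, $\mathrm{Gain}\ge cS$.

*Step 4: the form of the loss.* Define
$$
g_\circ=g_0-\frac{g_++g_-}2=\frac12\big(e^{-\lambda(k+\eta)/2}-e^{-\lambda(k-\eta)/2}\big)^2\ge\frac18(g_+-g_-)^2 .
$$
Expanding $\bar P$ gives
$$
\bar P-P=\tfrac14F*(g_--g_+)-I*g_\circ,\qquad \bar P\le I*(g_++g_-)\le2P.\tag{15}
$$
We show in the next two steps that $\mathrm{Loss}\le C\sqrt\epsilon\,N\|f\|_1^2$. This is at most $C\sqrt\epsilon\,S$, so taking $\sigma_0$ large completes the proof.

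*Step 5: the loss for regular noise.* Here $\vartheta=1$, and $\Upsilon$ is increasing with $\Upsilon'\le4Pe^{-P}$ on $[P,2P]$. By (15),
$$
\Upsilon(\bar P)-\Upsilon(P)\le Pe^{-P}\,\big(|F|*|g_+-g_-|\big).
$$
Also $|g_+-g_-|\le2\lambda|\eta|e^{-\lambda\varphi^-}$. We claim that, for every $x$ and every $r\in(0,\Gamma]$,
$$
\int_0^\infty Pe^{-P}e^{-\lambda r}\,\frac{d\lambda}\lambda\le\frac{C\min\{1,\nu\}}{\sqrt r}.\tag{16}
$$
For $\lambda\le1/\Gamma$ we have $\lambda Q/2\le P\le\lambda Q$, so this range contributes at most $2$. For larger $\lambda$, use $Pe^{-P}\le\sqrt{\Gamma\lambda}$. Together these give the bound $C/\sqrt r$, without using $M$. In a sparse channel, use instead $P\le C\nu\|g_0\|_1\le C\nu\sqrt\lambda\int\sqrt{\varphi^+}$. This proves (16).

Write the convolution as an integral over $u$, and apply (16) with $r=\varphi^-(x-u)$. Tonelli's theorem and (12) give
$$
\mathrm{Loss}\le C\min\{1,\nu\}\,\|F\|_1\int\frac{|\eta|}{\sqrt{\varphi^-}}\le C\epsilon N\|f\|_1^2 .
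$$

*Step 6: the loss for designed noise.* Each $g_y$ is now supported in $B_2$, so $P,\bar P\le C\nu\min\{\lambda,1\}$. Write $\Upsilon(\bar P)-\Upsilon(P)=\upsilon\,(\bar P-P)$, where $\upsilon\ge0$ is the average of
$$
\Upsilon'(r)=2\vartheta e^{-r}(1-\vartheta e^{-r})
$$
between $P$ and $\bar P$. Since $|\Upsilon''|\le2\vartheta$, we have $|\upsilon-\Upsilon'(0)|\le C\vartheta\nu\min\{\lambda,1\}$.

The function $F*(g_--g_+)$ has integral zero, so the constant $\Upsilon'(0)$ contributes nothing against it. Put $e_\lambda=\|g_+-g_-\|_1$. Then (15) gives
$$
\int\{\Upsilon(\bar P)-\Upsilon(P)\}\,dx\le C\vartheta\,n\nu\min\{\lambda,1\}\|f\|_1e_\lambda-\int\upsilon\,(I*g_\circ)\,dx.\tag{17}
$$
By (12), $e_\lambda\le C\lambda\epsilon\|f\|_1$. Hence (17) is at most $C\lambda^2\vartheta\,\epsilon\,n\nu\|f\|_1^2$. In a dense channel, $\int_0^\infty\vartheta\,d\lambda=1/\xi\le C/\nu$, which gives $\mathrm{Loss}\le C\epsilon n\|f\|_1^2$.

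In a sparse channel, the same bound shows that the range $\lambda\le\epsilon^{-1/2}$ contributes at most $C\sqrt\epsilon N\|f\|_1^2$. For $\lambda>\epsilon^{-1/2}\ge1$, we keep the negative term in (17). There $P,\bar P\le C$ and $1-\vartheta\ge c\nu$, so $\upsilon\ge c\vartheta\nu$. Cauchy–Schwarz on $B_2$ gives $\|g_\circ\|_1\ge ce_\lambda^2$. Thus (17) is at most
$$
\vartheta N\big(C\|f\|_1e_\lambda-ce_\lambda^2\big)\le CN\|f\|_1^2 .
$$
Integrating against $\lambda^{-2}d\lambda$ over this range gives another $C\sqrt\epsilon N\|f\|_1^2$. ∎

### 4.5 Proof of the Minimax Upper Bound

*Proof of Theorem 4.1.* Condition (6) gives $S\ge A_s^2\sqrt{v\ell}$. In a dense channel it also gives $S\ge A_s^2\ell$. In a sparse channel, $\|f\|_2^2\le2M$ implies $S\le2Mv$, so $S\ge S^2/(2Mv)\ge A_s^4\ell/(2M)$. For any prescribed constant $A\ge1$, we can therefore choose $A_s$ so that
$$
S\ge A(\sqrt{v\ell}+\ell).\tag{18}
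$$

Define an increasing function on $[0,\infty)$ by
$$
\Theta(r)=\begin{cases}\sqrt{r+v}&\text{in a dense channel},\\ r/\sqrt{v+\ell}&\text{in a sparse channel.}\end{cases}
$$
Call a change from $r$ to $r'$ *small* if $|\Theta(r')-\Theta(r)|\le C\sqrt\ell$. In a dense channel, this holds whenever $|r'-r|\le C\{\sqrt{(r+v)\ell}+\ell\}$ or $|\sqrt{r'}-\sqrt r|\le C\sqrt\ell$. In a sparse channel, it holds whenever $|r'-r|\le C\{\sqrt{v\ell}+\ell\}$.

For the observed row, take $y=\zeta=1$. For row $1$, take $y=0$ and restrict to the event $n\zeta^2\le2\ell$ from (7). By Proposition 4.8 and (18), for $A$ large there is a constant $c_1$, independent of $A$, such that
$$
\mathbb E_1Z^{(1)}\ge m+2c_1S,\qquad \mathbb E_\zeta Z^{(0)}\le m+c_1S .
$$
We pass from these means to the computed statistics in four steps.

1. The change from $\mathbb E_\zeta Z^{(y)}$ to $\mathbb E_\zeta Z$ is small by Lemma 4.6, since $D\le1+2\ell$.
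2. The change from $\mathbb E_\zeta Z$ to $Z$ is small by Lemma 4.5, except with probability $2e^{-\ell}$ for each row.
3. By (9), $X\ge Z$ on the observed row. On row $1$, parts 1 and 2 of Lemma 4.5 give $Z_K\le C\ell$, except with probability $2e^{-\ell}$. The change from $Z$ to $X$ is then small.
4. Let $\widetilde X$ be the computed value of $X$. With Monte Carlo integration, Bernstein's inequality gives $|\widetilde X-X|\le C\{\sqrt{Xn\ell/J}+n\ell/J\}$, except with probability $2e^{-\ell}$ for each row. In a dense channel, this change is small because $J\ge n$. In a sparse channel, it is small because $X\le Cn$ and $J\ge h^{-d}\ge n$.

Outside an event of probability at most $12e^{-\ell}$, we conclude that
$$
\Theta(\widetilde X^0)-\Theta(\widetilde X^1)\ge\Theta(m+2c_1S)-\Theta(m+c_1S)-C\sqrt\ell .
$$
In a dense channel $m\le Cv$, so the increment of $\Theta$ is at least $cS/\sqrt{v+S}\ge c\sqrt{A\ell}$. In a sparse channel, the increment equals $c_1S/\sqrt{v+\ell}\ge c_1A\sqrt\ell$. The right-hand side is therefore positive when $A$ is large. By (1), the type II error is at most $24e^{-\ell}/\kappa=\delta$.

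In the second setting of the theorem, the argument uses only parts 1 and 2 of Lemma 4.5, the first bound of Lemma 4.6, and the dense regular case of Proposition 4.8 with $p=1$. None of these involves $M$. ∎

### 4.6 Adaptation by Rank Fusion

The grid of EFS stops near $n^{-1/(2d)}$. To reach every smoothness, we extend it to
$$
\mathcal G_n=\{2^{-j}:0\le j\le\lceil(2/d)\log_2n\rceil\}
$$
and keep their amplitude $\sigma_n=8+\log n$. Fix a finite set of noise laws, at least one of which is admissible. Gaussian noise alone is enough. Fuse one $(h,\sigma_n)$-channel for each noise law and each $h\in\mathcal G_n$, so that $C_n\asymp\log n$.

**Theorem 4.9 (Adaptive rate).** Fix $\kappa,\delta\in(0,1)$ and $\tau>0$. Use adequate integration and any $B$ with $\kappa_B(B+1)\ge1$. The fused test has level $\kappa$. For every $s>0$ and $M,R<\infty$, there is a constant $A$ such that, for all sufficiently large $n$, its type II error is at most $\delta$ on all pairs in $\mathcal C_s(L,M,R)$ with
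$$
\|f\|_2\ge A\big(\sqrt{\log\log n}/n\big)^{2s/(4s+d)} .
$$
If one of the noise laws is regular and $s\ge d/4$, the same conclusion holds in $L^1$ over $\mathcal C_s(L,\infty,R)$.

*Proof.* The level was recalled in Section 3.3. By (2), it suffices that one channel rejects at level $\kappa_B$. Since $\kappa_B\ge\kappa C_n^{-1-1/\tau}$, the quantity $\ell=\log(24/(\kappa_B\delta))$ is $O(\log\log n)$.

Let $h_*=(\sqrt{\log\log n}/n)^{2/(4s+d)}$. For large $n$, we have $\sigma_n\ge\sigma_0$ and $n^{-2/d}\le h_*\le1$. The grid therefore contains some $h\in[h_*,2h_*)$, and at this bandwidth the right-hand side of (6) is $O(h_*^s)$. Apply Theorem 4.1 at level $\kappa_B$ to an admissible channel with this bandwidth. If $s\ge d/4$, then $nh^d\ge nh_*^d\ge1$, so the second setting also applies. ∎

**The price of adaptation:** By part 2 of Proposition 4.3, no test improves this rate uniformly over an interval of smoothness values. The factor $\sqrt{\log\log n}$ is thus necessary as well as sufficient.

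## 5 Related Work

**Tests built from generative paths:** The closest work is EFS. The statistic, the channels, the designed noise, the Monte Carlo proposal and rank fusion are theirs. Theorems 4.1 and 4.9 extend their Theorems 4.7 and 4.22. For equal sample sizes, Corollary 4.2 replaces the Gaussian exponent $s/(2s+d)$ of their Theorem 4.28 by $2s/(4s+d)$. Wang et al. (2026) and English, Lai, et al. (2026) test related path symmetries with trained networks.

**Minimax testing:** The rate $n^{-2s/(4s+d)}$ is attained by binned and kernel U-statistics (Kim et al., 2022; Schrab et al., 2023), even in near-linear time (Choi et al., 2026). Among adaptive kernel tests, MMDAgg is guaranteed the rate $(\log\log n/n)^{2s/(4s+d)}$ and does not need compact support (Schrab et al., 2023). Hagrass and Sriperumbudur (2026) reach the minimax rate up to an iterated logarithm for $s>d/4$. Kim (2026) determines the optimal adaptive $L^1$ rate with a binned test, including a matching lower bound, when both densities are Hölder smooth. Our class asks only for Sobolev smoothness of the difference. Ribero et al. (2026) study permutation tests based on regularised $f$-divergences.

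**Discrete closeness testing:** Chan et al. (2014) give optimal discrete tests, including in the regime where most cells are empty. Diakonikolas et al. (2021) find the optimal dependence on the error probability, and $r_s(n,\ell)$ is a smooth counterpart of their bound. Canonne and Sun (2022) use a Fourier identity to write the mean gap of a nonlinear count statistic as a nonnegative integral, which they then truncate. Lemma 4.7 and Step 3 of Proposition 4.8 follow the same pattern with Laplace transforms.

**Integral representations and concentration:** Computing expected logarithms of sums through Laplace transforms is a known device, developed for information theory by Merhav and Sason (2020). The passage from (11) to tail bounds is the entropy method for self-bounding functions (Boucheron et al., 2013). The new ingredients here are the deletion inequalities (11) for the cross-pair divergence and the control of its population-dependent kernels in Proposition 4.8.

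## 6 Discussion

The reflected Jensen–Shannon test needs neither a density floor nor consistent density estimates to be rate optimal. With Gaussian noise, which is also the setting of the velocity–score identity of EFS, it attains the minimax and optimal adaptive rates at every smoothness. Their threshold $3d/4$ came from the quadratic approximation and is not a property of the statistic.

**Limitations and open questions:** As in the sharp-rate theorems of EFS, we assume compact support, a sufficiently large amplitude and equal sample sizes. Discarding surplus observations gives our rates in terms of the smaller sample. We make no claim about the statistic computed on unbalanced groups, because the cancellation in (13) uses the balance. The constants are not sharp, and we have not shown that the dependence on $\delta$ is optimal when $\delta$ is much smaller than $\kappa$.

## References

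- M. S. Albergo, N. M. Boffi and E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. *JMLR*, 2025.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- C. L. Canonne and Y. Sun. Optimal closeness testing of discrete distributions made (complex) simple. arXiv:2204.12640, 2022.
- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- I. Choi, S. Pandey and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.
- I. Daubechies. Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.*, 1988.
- I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.
- D. M. Endres and J. E. Schindelin. A new metric for probability distributions. *IEEE Trans. Inform. Theory*, 2003.
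- E. English, K. Fukumizu and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.
- E. English, W.-C. Lai, Y. Yang, K. Fukumizu, T. Suzuki and C. Lippert. Two-sample testing via path-based inference. arXiv:2610.05684, 2026.
- O. Hagrass and B. K. Sriperumbudur. Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.*, 1993.
- Yu. I. Ingster. Adaptive chi-square tests. *J. Math. Sci.*, 2000.
- I. Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974, 2026.
- I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.*, 2022.
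- N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 2020.
- M. Ribero, A. Schrab and A. Gretton. Regularized $f$-divergence kernel tests. arXiv:2601.19755, 2026.
- A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *JMLR*, 2023.
- Y. Wang, L. Wang, S. Liu and T. Suzuki. Zero-flow two-sample tests. arXiv:2607.21542, 2026.
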